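\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\vL}{\mathbf{L}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vsigma}{\boldsymbol{\sigma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname*{avg}}
\renewcommand{\labelitemi}{$\circ$}

\begin{document}
\title{A Doubling Proof of the Rademacher Bounds\\ for Matrix-valued Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Rademacher complexity theorem of Sindhwani, Minh and Lozano for $l_p$ balls over a dictionary of vector-valued Reproducing Kernel Hilbert Spaces. Earlier arguments expand a high power of a random quadratic form, or quote the Khintchine--Kahane inequality. Ours expands only a square. Splitting the random signs into two independent groups bounds a moment of order $2r$ by moments of order $r$, and this step preserves the required constant exactly. All three parts of the theorem follow from one inequality, which holds for real exponents and without the factor $23/22$.
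\end{abstract}

\section{Introduction}

Suppose that a function $f:\X\to\R^n$ is to be learnt as a sum of $m$ components, each drawn from its own Reproducing Kernel Hilbert Space (RKHS), under an $l_p$ constraint on the norms of the components. The main theorem of Sindhwani, Minh and Lozano~\cite[Theorem 3.1]{SML} bounds the Rademacher complexity of this class. In particular, for $p=1$ the price of a large dictionary is only of order $\sqrt{\ln m}$.

H\"older's and Jensen's inequalities quickly reduce the theorem to a moment estimate for a sum of Hilbert space vectors with random signs. The work lies in this estimate, which has been supplied in two ways:
\begin{itemize}
\item One expands an even power of the norm, determines which products of signs survive the expectation, and counts them. The proof in~\cite{SML} imports such a count from~\cite{CMR10}.
\item One quotes the Khintchine--Kahane inequality with hypercontractive constants, as Kloft and Blanchard~\cite{KB} do for scalar kernels. The quoted inequality is the required estimate, so its proof must be added to theirs.
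\end{itemize}
This note offers the following:
\begin{itemize}
\item We prove the estimate by an induction from $r$ to $2r$ that starts at the second moment and takes three displayed lines. It needs no multinomial coefficients, pairings, Gaussian variables, exponential moments or two-point inequalities.
\item We obtain every assertion of the theorem from a single bound. Since the induction treats all real orders alike, no exponent is rounded and no constant is lost.
\end{itemize}
Complete proofs are in the Supplementary Material (Section~\ref{sec:supp}). Their only outside ingredients are the inequalities of Cauchy--Schwarz, H\"older, Jensen, Minkowski and Bernoulli.

\section{Vector-valued RKHS Dictionaries \& Separable Kernels}

Fix a sample $x_1,\ldots,x_l\in\X$. For $1\le j\le m$, let $\cH_j$ be a real RKHS of functions $\X\to\R^n$ whose kernel $K_j$ takes values in the $n\times n$ matrices~\cite{MP05}. All we use about $\cH_j$ is that $K_j(\cdot,x)y\in\cH_j$ and
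\begin{equation}\label{eq:rep}
y^Tg(x)=\langle g,K_j(\cdot,x)y\rangle_{\cH_j}\qquad(g\in\cH_j,\ x\in\X,\ y\in\R^n).
\end{equation}
Write $\vK_j$ for the $nl\times nl$ Gram matrix with blocks $K_j(x_i,x_{i'})$, and put
\[
u_j=\sqrt{\tr(\vK_j)},\qquad \vu=(u_1,\ldots,u_m).
\]

\noindent{\bf Hypothesis Class}: For $1\le p\le\infty$ and $\lambda>0$, let $\cH^p_\lambda$ consist of the functions $f\in\cH_1+\cdots+\cH_m$ with
\[
\inf_{f=\sum_jf_j,\ f_j\in\cH_j}\big\|\big(\|f_1\|_{\cH_1},\ldots,\|f_m\|_{\cH_m}\big)\big\|_p\le\lambda .
\]
In~\cite{SML} the infimum is shown to be a minimum. We do not need this fact.

\medskip
\noindent{\bf Separable Dictionary}: We call the dictionary {\it separable} if $K_j(x,z)=k_j(x,z)\vL$ for all $j$, where the $k_j$ are scalar kernels with $\sup_xk_j(x,x)\le\kappa$, and $\vL$ is a fixed positive semi-definite matrix with $\tr(\vL)\le\tau$. In that case
\begin{equation}\label{eq:sep}
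u_j^2=\tr(\vL)\sum_{i=1}^lk_j(x_i,x_i)\le l\kappa\tau .
\end{equation}

\noindent{\bf Rademacher Complexity}: Let $\vsigma_1,\ldots,\vsigma_l\in\{-1,1\}^n$ have independent uniform entries $\sigma_{is}$. The quantity to be bounded is
\[
\hat R_l(\cH^p_\lambda)=\frac1l\,\E\sup_{f\in\cH^p_\lambda}\sum_{i=1}^l\vsigma_i^Tf(x_i).
\]

\section{Bounding the Complexity of a Dictionary}

\subsection{Doubling the Exponent}

We begin with the estimate for a single Hilbert space. The statement is a classical form of Khintchine's inequality; what we contribute is the proof in Section~\ref{sec:single}.

\begin{prop}\label{prop:moment}
Let $(v_a)_{a\in A}$ be a finite family in a real Hilbert space, and let $(\sigma_a)_{a\in A}$ be independent uniform signs. Put $S=\sum_a\sigma_av_a$ and $V=\sum_a\|v_a\|^2$. Then
\[
\E\|S\|^r\le(rV)^{r/2}\qquad\text{for every real }r\ge1 .
\]
\end{prop}

The idea is that $\|S\|^2-V$ is four times an average of inner products of two {\it independent} partial sums. The $r$-th moment of such an inner product involves only $r$-th moments of the partial sums, yet it controls the $2r$-th moment of $S$. Moreover, only the positive part of the inner product matters. By symmetry this saves a factor $1/2$, which is enough to absorb the diagonal term $V$.

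\subsection{Rademacher Complexity Results}

\begin{thm}\label{thm:main}
Let $1\le p\le\infty$ and $\frac1p+\frac1q=1$. For every finite real $r$ with $1\le r\le q$,
\begin{equation}\label{eq:main}
\hat R_l(\cH^p_\lambda)\le\frac{\lambda}{l}\sqrt r\,\|\vu\|_r .
\end{equation}
In particular:

\smallskip\noindent
(A) For every $p$, we have $\hat R_l(\cH^p_\lambda)\le\lambda\|\vu\|_1/l$. For a separable dictionary,
\[
\hat R_l(\cH^p_\lambda)\le\lambda m\sqrt{\kappa\tau/l}.
\]
(B) If $q<\infty$, then $\hat R_l(\cH^p_\lambda)\le\lambda\sqrt q\,\|\vu\|_q/l$. For a separable dictionary,
\[
\hat R_l(\cH^p_\lambda)\le\lambda m^{1/q}\sqrt{q\kappa\tau/l}.
\]
(C) If $p=1$, then $\hat R_l(\cH^1_\lambda)\le\lambda\sqrt r\,\|\vu\|_r/l$ for all real $r\ge1$. For a separable dictionary,
\[
\hat R_l(\cH^1_\lambda)\le
\begin{cases}
\lambda\sqrt{\kappa\tau/l},& m=1,\\[2pt]
\lambda\sqrt{2e(\ln m)\kappa\tau/l},& m>1.
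\end{cases}
\]
\end{thm}

The proof is in Section~\ref{sec:dict}. This contains the full statement of~\cite[Theorem 3.1]{SML}. Part (A) is identical. In parts (B) and (C), the version in~\cite{SML} restricts $q$ and $r$ to integers, has $\lceil2\ln m\rceil$ in place of $2\ln m$, and multiplies each bound by $\sqrt{\eta_0}$, where $\eta_0=23/22$.

\medskip
\noindent{\bf Remarks}: To compare proofs fairly one has to count the proof of the moment estimate, because part (B) implies it. Indeed, given $(v_a)_{a\in A}$, take $n=1$ and let the sample list the points of $\X=\{1,\ldots,m\}\times A$. Set $K_j((j,a),(j,b))=\langle v_a,v_b\rangle$, and let $K_j$ vanish on all other pairs. Then $u_j=\sqrt V$, and by $l_p$--$l_q$ duality
\[
l\hat R_l(\cH^p_1)=\E\Big(\sum_{j=1}^m\|S_j\|^q\Big)^{1/q},
\]
where the $S_j$ are independent copies of $S$. Divide by $m^{1/q}$ and let $m\to\infty$. By the law of large numbers and bounded convergence, part (B) becomes Proposition~\ref{prop:moment} with $r=q$. The original version gives the same for integer $q$, with $\eta_0V$ in place of $V$.

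\section{Related work and Conclusion}

The reduction by H\"older's and Jensen's inequalities in Section~\ref{sec:dict} is that of Cortes, Mohri and Rostamizadeh~\cite{CMR09,CMR10}, and it is also used in~\cite{KB,SML}. The closest earlier proof is that of Kloft and Blanchard~\cite[Section 2]{KB}. For scalar kernels they already obtain Eqn.~\ref{eq:main} with real exponents and without $\eta_0$, by citing the Khintchine--Kahane inequality with constants from~\cite{KW}. Their argument carries over to matrix-valued kernels, so we claim no novelty for the constants. Our induction replaces that citation. Other routes to the case $p=1$ use strong convexity~\cite{KST} or the bounded difference inequality~\cite{MaP}.

The usual elementary proofs of the moment estimate expand $\|S\|^{2k}$ and bound the surviving terms, either through multinomial coefficients~\cite{CMR09,CMR10} or through a count of pairings. A concise recent account of the latter is in~\cite[Appendix F.2]{XFQT}. Such counts can give a better constant than ours, but they require the combinatorics of $2k$-fold products of signs and reach other orders by rounding. The only product of signs that we examine is $\sigma_a\sigma_b$.

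Two ideas in our induction are borrowed. The average over bipartitions in Eqn.~\ref{eq:split} is the standard decoupling identity, used by Bourgain and Tzafriri~\cite{BT} and presented in Vershynin's note~\cite{Ver}. Passing from $L_r$ to $L_{2r}$ through an identity for a square is familiar from Cotlar's treatment of the Hilbert transform~\cite{Cot}. We have not seen them combined into a proof of Khintchine's inequality, nor the use of the positive part to make the constant $\sqrt r$ reproduce itself, though an argument this elementary may have been noticed before. With it, the whole theorem rests on the second moment of a Rademacher sum and the independence of its disjoint parts.

\section{Supplementary Material}\label{sec:supp}

\subsection{Moments in a single Hilbert space}\label{sec:single}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Since $\E\|S\|^2=V$, Jensen's inequality gives the claim for $1\le r\le2$. It therefore suffices to assume the claim for some $r\ge1$ and all finite families, and to deduce it for $2r$.

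For $I\subseteq A$, let $S_I$ and $V_I$ be the sums $S$ and $V$ restricted to $I$, and put $X_I=\langle S_I,S_{I^c}\rangle$. Given $a\ne b$, exactly a quarter of all subsets $I$ contain $a$ and omit $b$. Writing $\avg_I$ for the average over all subsets and $t^+=\max(t,0)$, we get
\begin{equation}\label{eq:split}
\|S\|^2=V+\sum_{a\ne b}\sigma_a\sigma_b\langle v_a,v_b\rangle=V+4\avg_IX_I\le V+4\avg_IX_I^+ .
\end{equation}
Fix $I$. The vectors $S_I$ and $S_{I^c}$ are independent, and reversing the signs in $I$ turns $X_I$ into $-X_I$, so $\E(X_I^+)^r=\frac12\E|X_I|^r$. Hence
\begin{equation}\label{eq:half}
\E(X_I^+)^r\le\frac12\,\E\|S_I\|^r\,\E\|S_{I^c}\|^r\le\frac12\Big(\frac{rV}{2}\Big)^r\le\Big(\frac{(2r-1)V}{4}\Big)^r .
\end{equation}
The first step is Cauchy--Schwarz and independence. The second is the induction hypothesis together with $\sqrt{V_IV_{I^c}}\le V/2$. The third is Bernoulli's inequality $\frac12\le(1-\frac1{2r})^r$.

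Now take $L_r$ norms in Eqn.~\ref{eq:split}. By Minkowski's inequality and Eqn.~\ref{eq:half},
\[
\big(\E\|S\|^{2r}\big)^{1/r}\le V+(2r-1)V=2rV,
\]
which is the claim for $2r$.
\end{proof}

\subsection{Rademacher complexity of the dictionary}\label{sec:dict}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $e_1,\ldots,e_n$ be the standard basis of $\R^n$, and put
\[
S_j=\sum_{i=1}^l\sum_{s=1}^n\sigma_{is}\,K_j(\cdot,x_i)e_s\in\cH_j .
\]
By Eqn.~\ref{eq:rep}, $\|K_j(\cdot,x_i)e_s\|^2=e_s^TK_j(x_i,x_i)e_s$, and these numbers add up to $u_j^2$. Proposition~\ref{prop:moment} thus gives $\E\|S_j\|^r\le r^{r/2}u_j^r$.

Let $f\in\cH^p_\lambda$. For any decomposition $f=\sum_jf_j$, Eqn.~\ref{eq:rep} and the Cauchy--Schwarz and H\"older inequalities give
\[
\sum_{i=1}^l\vsigma_i^Tf(x_i)=\sum_{j=1}^m\langle f_j,S_j\rangle\le\big\|(\|f_j\|)_j\big\|_p\,\big\|(\|S_j\|)_j\big\|_q .
\]
The infimum of the first factor over decompositions is at most $\lambda$. The second factor is at most $\|(\|S_j\|)_j\|_r$, because $r\le q$. By Jensen's inequality,
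\[
l\,\hat R_l(\cH^p_\lambda)\le\lambda\,\E\Big(\sum_{j=1}^m\|S_j\|^r\Big)^{1/r}\le\lambda\Big(\sum_{j=1}^m\E\|S_j\|^r\Big)^{1/r}\le\lambda\sqrt r\,\|\vu\|_r .
\]
This is Eqn.~\ref{eq:main}. For a separable dictionary, Eqn.~\ref{eq:sep} turns it into
\[
\hat R_l(\cH^p_\lambda)\le\lambda m^{1/r}\sqrt{r\kappa\tau/l}.
\]
Part (A) is the case $r=1$, and part (B) is the case $r=q$. In part (C) we have $q=\infty$, so every real $r\ge1$ is allowed. For its separable bounds take $r=1$ if $m=1$, and otherwise take $r=2\ln m>1$, for which $m^{1/r}=\sqrt e$.
\end{proof}

\end{document}
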